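# On the Price of No Overshoot: Tight Limits for Local Approximation of the SIS Endemic Equilibrium on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Cui, Li and Buss proved that, for a short sampling period, the discrete-time networked Susceptible-Infected-Susceptible (SIS) model does not overshoot its endemic equilibrium when started entirely below or entirely above it. We determine how fast any distributed scheme with this property can converge. Consider connected undirected networks above the epidemic threshold, with homogeneous rates and at most $M$ nodes. For large $M$ and $1\le r\le\sqrt M$, the optimal worst-case mean error after $r$ communication rounds has order $\min\{1,(\log M/r)^2\}$ from below and $\min\{1/r,\log M/r^2\}$ from above. If overshoot is allowed, the optimal order is $1/r^2$, and an explicit scheme attains it independently of the network size. When the size is unrestricted, the two one-sided errors are exactly $1$ and $1/(r+2)$. The results extend to heterogeneous positive rates when nodes are weighted by their curing-to-infection ratios.

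## 1. INTRODUCTION

The endemic equilibrium of a networked SIS model gives the long-run infection level of every node. In general it has no closed form and depends on the whole network. It is therefore usually approximated by iterating a local update, or bounded by expressions that involve only nearby nodes.

Liu et al. (2020) contribute to both approaches. They bound the equilibrium of each node from above by its own rates, and they prove global stability of the discrete-time model of Paré et al. (2018) under a sampling condition. They also show that a trajectory which starts above the equilibrium stays above it, and likewise from below. Every state of such a trajectory is thus a guaranteed bound on the equilibrium.

Could another discretization, or a better formula using more distant nodes, give the same guarantee with a much smaller error? This paper answers the question for all local schemes at once.

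### 1.1 Related Work

Existence and uniqueness of the endemic equilibrium go back to Lajmanovich and Yorke (1976). Van Mieghem et al. (2009) bound it from above by truncated continued fractions. Smilkov and Kocarev (2012) derive bounds from multi-hop neighborhoods for related SIS processes. The absence of overshoot from below is due to Prasse and Van Mieghem (2019).

The closest rate estimate concerns the continuous-time model. Persoons et al. (2024) conjectured that, on undirected networks with unit curing rate, the prevalence approaches its limit from above with error at most $1/(1+t)$. Persoons and Van Mieghem (2026) report a proof from an anonymous preprint of November 2026 and present the part at and below the threshold. The upper estimate in our Proposition 1 is a discrete counterpart of this result. These works analyze particular iterations. We know of no earlier lower bound for all local schemes, and of no local scheme with a size-independent error of order smaller than $1/r$.

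Locality of strongly convex problems is studied by Brown et al. (2020) in terms of condition numbers, which are unbounded here. Our lower bounds use indistinguishability on graphs of large girth, as in Linial (1992), and the gap between local and global survival on trees, familiar from Pemantle (1992). Our accelerated scheme uses convexity in squared variables, as in Benguria et al. (1981), and the version of Nesterov's method given by Auslander and Teboulle (2006) and Tseng (2010).

### 1.2 Contribution

We make three contributions, all for connected undirected networks above the threshold and for the error averaged over nodes.

First, we find the exact optimal one-sided errors when the size is unrestricted. In this sense the upper bound of Liu et al. (2020) and all its continued-fraction refinements cannot be improved, while local lower bounds give no guarantee at all.

Second, we find the optimal one-sided errors up to constant factors as functions of both the size $M$ and the number of rounds $r\le\sqrt M$. Approaching from below is harder than approaching from above. Both lower bounds already hold with homogeneous rates and degree three.

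Third, we construct a scheme that may overshoot and has error $O(1/r^2)$, with a constant independent of size, degrees and rates. We prove that this order is optimal.

Section 2 introduces the model and the notion of a local rule. Section 3 contains the results and proofs, and Section 4 evaluates them on examples.

*Notations:* Products, quotients, inequalities and scalar functions of vectors are taken entrywise. We write $v\gg\mathbf 0$ if all entries of $v$ are positive. The indicator vector of a set $Z$ is $\mathbf 1_Z$. A matrix $K$ has spectral radius $\rho(K)$ and principal submatrices $K_S$. Logarithms are natural unless a base is shown. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

## 2. PRELIMINARIES AND MODEL DESCRIPTION

### 2.1 Graph Theory

Let $A=[a_{ij}]$ be the nonnegative adjacency matrix of a graph with $N$ nodes. Loops are allowed. The ball $\mathcal B(i,r)$ consists of the nodes at most $r$ hops from $i$. The girth is the length of a shortest cycle other than a loop. If it is at least $2r+6$, then every ball $\mathcal B(i,r+2)$ induces a tree, apart from loops.

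*Lemma 1.* (Erdős and Sachs, 1963) For all integers $d,\gamma\ge3$, there is a connected simple $d$-regular graph with girth at least $\gamma$ and at most $4(d-1)^{\gamma-1}$ nodes.

### 2.2 Properties of Nonnegative Matrices

For $K\ge0$, decreasing entries or passing to a principal submatrix does not increase $\rho(K)$. If $v\gg\mathbf 0$ and $Kv\le\lambda v$, then $\rho(K)\le\lambda$, with equality when $Kv=\lambda v$. We also need the following form of the Carne–Varopoulos bound, for which we recall the proof of Carne (1985).

*Lemma 2.* Let $K$ be indexed by a set of nodes, with $K_{jl}=0$ whenever $a_{jl}=0$. Suppose that $\rho(K)\le1$ and $\kappa_jK_{jl}=\kappa_lK_{lj}$ for some $\kappa\gg\mathbf 0$. If all indices in $Z$ are at distance at least $r$ from the index $i$, then for $k\ge1$,
$$(K^k\mathbf 1_Z)_i\le 2\Big(\sum_{j\in Z}\kappa_j/\kappa_i\Big)^{1/2}e^{-r^2/(2k)}.$$

**Proof.** Let $T_n$ be the Chebyshev polynomials and let $\xi$ be a sum of $k$ independent uniform signs. Then $K^k=\mathbb E\,T_{|\xi|}(K)$. Each $T_n(K)$ is a contraction in the $\kappa$-weighted Euclidean norm, and $(T_n(K)\mathbf 1_Z)_i=0$ for $n<r$. The claim follows from $\mathbb P(|\xi|\ge r)\le2e^{-r^2/(2k)}$. ∎

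### 2.3 Networked Discrete-Time SIS Model

The model is
$$x_i(k+1)=x_i(k)+h\Big((1-x_i(k))\sum_j\beta_ia_{ij}x_j(k)-\delta_ix_i(k)\Big).\tag{1}$$
Put $W_{ij}=\beta_ia_{ij}/\delta_i$. A *network* is a triple $(A,\beta,\delta)$ satisfying the following assumptions.

*Assumption 1.* The matrix $A$ is symmetric and irreducible, and $\beta_i,\delta_i>0$ for all $i$.

*Assumption 2.* There holds $\rho(W)>1$.

Let $f(p)=p/(1+p)$, with inverse $g(t)=t/(1-t)$. For any nonnegative matrix $W$ and scalar $\sigma\ge0$, the iteration $v\mapsto f(Wv+\sigma\mathbf 1)$ started at $\mathbf 1$ decreases to its largest fixed point $X(W,\sigma)\in[0,1)^N$. Write $X(W)=X(W,0)$.

For irreducible $W$, we have $X(W)\gg\mathbf 0$ if $\rho(W)>1$, and $X(W)=\mathbf 0$ otherwise (Lajmanovich and Yorke, 1976). Since $x=f(Wx)$ means $x=(\mathbf 1-x)Wx$, both cases give
$$\rho\big(\operatorname{diag}(\mathbf 1-X(W))\,W\big)\le1.\tag{2}$$

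The endemic equilibrium of (1) is $x^*=X(W)$. Under the sampling condition
$$h\Big(\delta_i+\sum_j\beta_ia_{ij}\Big)\le1\quad\text{for all }i,\tag{3}$$
Liu et al. (2020, Proposition 1) show that trajectories in $[0,1]^N$ preserve each of the inequalities $x\le x^*$ and $x\ge x^*$. Their Lemma 5 includes the bound $x^*\le f(W\mathbf 1)$.

We use a standard comparison principle.

*Lemma 3.* Let $W\ge0$, $\sigma\ge0$, $y\ge\mathbf 0$ and $z\gg\mathbf 0$. Suppose that $y\le f(Wy+\sigma\mathbf 1)$ and $z\ge f(Wz+\sigma\mathbf 1)$ on a set $S$, and $y\le z$ outside $S$. Then $y\le z$.

**Proof.** Otherwise $t=\max_jy_j/z_j>1$ is attained at some $i\in S$. With $p=(Wz)_i+\sigma$ we get $0<y_i\le f(tp)<tf(p)\le tz_i$, a contradiction. ∎

### 2.4 Local Rules

Let the weights $\omega_i$ be proportional to $\delta_i/\beta_i$ and sum to one. Define
$$\langle u,v\rangle=\sum_i\omega_iu_iv_i,\qquad \|v\|_p=\Big(\sum_i\omega_i|v_i|^p\Big)^{1/p}.$$
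Then $W$ is self-adjoint, and $\|v\|_1\le\|v\|_2\le\|v\|_3$.

Let $\mathcal N_M$ be the class of networks with $\omega_i\ge1/M$ for all $i$, and let $\mathcal N_\infty$ be the class of all networks. For homogeneous rates, $\|\cdot\|_1$ is the ordinary mean absolute value, and membership in $\mathcal N_M$ means $N\le M$.

*Definition 1.* An *$r$-local rule* on a class assigns a vector $y$ to each network in the class, such that $y_i$ depends only on $i$ and on the labels, rates and adjacency rows of the nodes in $\mathcal B(i,r)$. It is a *lower rule* if always $y\le x^*$, and an *upper rule* if always $y\ge x^*$.

Any deterministic computation with $r$ rounds of exchanges between neighbors is $r$-local, whatever its memory and message size. Set
$$E(r,M)=\inf_{r\text{-local rules}}\ \sup_{\mathcal N_M}\|y-x^*\|_1 .$$
Define $E_l(r,M)$ and $E_h(r,M)$ in the same way, using only lower rules and only upper rules, respectively.

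## 3. MAIN RESULTS

We begin with two properties of the equilibrium. The first bounds its response to a uniform reduction of the infection rates.

*Lemma 4.* For every network and $0<\varepsilon\le1/2$, the vector $v=X((1-\varepsilon)W)$ satisfies $v\le x^*$ and $\|x^*-v\|_3\le2\varepsilon$.

**Proof.** Write $x=x^*$ and $z=x-v$. Lemma 3 gives $z\ge\mathbf 0$. Put $P=\mathbf 1/(\mathbf 1-x)$ and $Q=\mathbf 1/(\mathbf 1-v)$, so that $P\ge Q\ge\mathbf 1$. We claim that
$$(1-\varepsilon)\langle z^2,P\rangle\le\langle z^2,Q\rangle.\tag{4}$$
If $v=\mathbf 0$, this reads $(1-\varepsilon)\langle x,Wx\rangle\le\langle x,x\rangle$, which holds because $\rho((1-\varepsilon)W)\le1$.

Otherwise $v\gg\mathbf 0$. Put $t=x/v\ge\mathbf 1$ and $\varphi(t)=(t-1)^2/t$, which increases on $[1,\infty)$. Since $z^2=xv\,\varphi(t)$, symmetrization gives
$$\Big\langle z^2,\frac{Wv}{v}-\frac{Wx}{x}\Big\rangle=\frac12\sum_{i,j}\omega_iW_{ij}v_iv_j\big(\varphi(t_i)-\varphi(t_j)\big)(t_i-t_j)\ge0.$$
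This is (4), because $Wx/x=P$ and $Wv/v=Q/(1-\varepsilon)$.

Now let $I=\langle z^3,Q^{3/2}\rangle$. Using $P-Q=zPQ$, (4) and Hölder's inequality,
$$(1-\varepsilon)I\le(1-\varepsilon)\langle z^3,PQ\rangle\le\varepsilon\langle z^2,Q\rangle\le\varepsilon I^{2/3}.$$
Hence $\|z\|_3\le I^{1/3}\le2\varepsilon$. ∎

The second property supplies networks that a local rule cannot tell apart.

*Lemma 5.* Consider a network with homogeneous rates and a set $\mathcal F$ of edges and loops. Let $W^\theta$ result from multiplying the weights in $\mathcal F$ by $\theta$.

i) If $\rho(W^0)<1$, then for every $\eta>0$ there is $\theta\in(0,1)$ with $\rho(W^\theta)>1$ and $X(W^\theta)\le\eta\mathbf 1$.

ii) If $\theta\ge1$, then $X(W^\theta)\ge x^*$, and $X(W^\theta)_j\ge1-1/(\theta W_{jl})$ for every edge $\{j,l\}\in\mathcal F$.

**Proof.** For i), let $\theta_c\in(0,1)$ be the largest $\theta$ with $\rho(W^\theta)=1$. As $\theta\downarrow\theta_c$, every limit point of $X(W^\theta)$ is a fixed point for the irreducible matrix $W^{\theta_c}$, and is therefore zero.

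For ii), apply Lemma 3 to $x^*$ and, when $\theta W_{jl}>1$, to $(1-1/(\theta W_{jl}))\mathbf 1_{\{j,l\}}$. ∎

Let $\mathcal F_i$ be the set of edges and loops with no endpoint in $\mathcal B(i,r)$. Scaling $\mathcal F_i$ by $\theta>0$ changes neither the weights $\omega$ nor the output at $i$ of any $r$-local rule. Deleting $\mathcal F_i$ leaves a matrix supported on $\mathcal B(i,r+1)$. Lemma 5 i) therefore shows that, on a homogeneous network, every $r$-local lower rule satisfies
$$\rho\big(W_{\mathcal B(i,r+1)}\big)<1\quad\Longrightarrow\quad y_i\le0.\tag{5}$$

### 3.1 Exact Errors for Networks of Arbitrary Size

Let $c^0=\mathbf 1$ and $c^{k+1}=f(Wc^k)$. These are the continued-fraction bounds, and $c^1$ is the upper bound of Liu et al. (2020). The vector $c^{r+1}$ is an $r$-local upper rule.

*Proposition 1.* For every $r\ge0$,
$$E_l(r,\infty)=1,\qquad E_h(r,\infty)=\frac1{r+2}.$$
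More generally, fix $\mu\in[0,1)$ and consider all networks with $x^*\ge\mu\mathbf 1$. The optimal worst-case error of an $r$-local upper rule on this class is
$$\Big(\sum_{j=1}^{r+2}(1-\mu)^{-j}\Big)^{-1},\tag{6}$$
and $c^{r+1}$ attains it, even in $\|\cdot\|_2$.

**Proof.** Put $\nu=1-\mu$, $s=\mathbf 1-x^*$ and $K=\operatorname{diag}(s)W\operatorname{diag}(s)$. The matrix $K$ is self-adjoint, and $\rho(K)\le\nu$ by (2).

For $q\ge\mathbf 0$ we have $f(Wx^*+q)-x^*=s\,f(sq)$. Thus $u^k=(c^k-x^*)/s$ obeys $u^0=\mathbf 1$ and $u^{k+1}=f(Ku^k)$. The function $t\mapsto f(\sqrt t)^2$ is concave, since its derivative is $(1+\sqrt t)^{-3}$. Jensen's inequality gives $\|u^{k+1}\|_2\le f(\nu\|u^k\|_2)$. By induction,
$$\|c^k-x^*\|_2\le\nu\|u^k\|_2\le\Big(\sum_{j=1}^{k+1}\nu^{-j}\Big)^{-1}\le\frac1{k+1}.\tag{7}$$

For the lower bounds, take a $d$-regular graph of girth at least $2r+6$ and $W=\tau A/d$ with $\tau>1$. Then $x^*=(1-1/\tau)\mathbf 1$.

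*Upper rules.* Let $\tau>1/\nu$, fix $i$, and scale $\mathcal F_i$ by $\theta\ge1$. By Lemma 5 ii), the modified network belongs to the class. Let $b_k$ be the minimum of its equilibrium at distance $k$ from $i$. Every node at distance $r+1$ lies on an edge of $\mathcal F_i$, so $b_{r+1}\to1$ as $\theta\to\infty$. Every node at distance $k\le r$ has at least $d-1$ neighbors at distance $k+1$, so
$$b_k\ge f\big(\tau(1-1/d)\,b_{k+1}\big).$$
An upper rule must output $y_i\ge b_0$ on the original network, for every $i$ and $\theta$. Let $\theta\to\infty$, then $d\to\infty$ and $\tau\downarrow1/\nu$. The worst-case error is at least $(\sum_{j=0}^{r+1}\nu^j)^{-1}-\mu$, which equals (6).

*Lower rules.* The test vector $d^{-\operatorname{dist}(i,\cdot)/2}$ shows that $\rho(A_{\mathcal B(i,r+1)})\le2\sqrt d$. Take $d>9$ and $\tau=\sqrt d/3$. By (5), every output is nonpositive, so the error is at least $1-3/\sqrt d$. Let $d\to\infty$. The rule $y=\mathbf 0$ gives the reverse inequality. ∎

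*Remark 1.* Suppose all infection levels are known to be at least $\mu>0$. By (6), no upper rule has a size-independent exponential rate better than $1-\mu$ per round.

### 3.2 Lower Bounds for Networks of Given Size

The graphs above have exponentially many nodes in $r$. For smaller networks we subdivide their edges.

*Proposition 2.* There is $M_0$ such that the following holds for $M\ge M_0$ and $1\le r\le\sqrt M$. With $\gamma=\lfloor\frac13\log_2M\rfloor$ and $L=\lceil(2r+6)/\gamma\rceil$,
$$E_l(r,M)\ge\frac1{145L^2},\qquad E_h(r,M)\ge\frac1{6L(r+1)+2},\qquad E(r,M)\ge\frac1{4(4r+5)^2}.$$
The bounds remain true if the rule knows the whole edge set and need only work on networks that have homogeneous rates, have at most three neighbors per node, and satisfy (3) with $h=1/8$.

**Proof.** Take a cubic graph of girth at least $\gamma$ with at most $2^{\gamma+1}$ nodes, which we call branch nodes. Replace each edge by a path of $L$ edges and put a loop at every new node. The resulting zero-one matrix $A$ has all row sums equal to $3$. The girth is at least $2r+6$, and $N\le3\cdot2^\gamma L\le27M^{5/6}\le M$ for large $M$. Set $\delta_i=1$ and $\beta_i=\tau/3$, where $1<\tau\le7/6$. Then $x^*=(1-1/\tau)\mathbf 1$.

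Fix any node $i$ and root the tree $\mathcal B(i,r+2)$ at $i$. For a non-root node $j$, let $\ell(j)\in\{0,\dots,L-1\}$ be the distance to the next branch node when moving away from its parent. At branch nodes, $\ell(j)=0$. Define
$$\psi_i=0,\qquad\psi_j=\psi_{\mathrm{parent}(j)}+2L-1-\ell(j).$$
All increments lie in $[L,2L-1]$. We claim that
$$\sum_la_{jl}(\psi_l-\psi_j)\ge1\qquad\text{for }j\in\mathcal B(i,r+1).\tag{8}$$
At a non-root subdivision node, the outgoing increment exceeds the incoming one by $1$. At a non-root branch node, the incoming increment is $2L-1$ and both outgoing increments are $L$. At the root, all increments are outgoing. This proves (8).

*Case 1: lower rules.* Let $\lambda=1/(24L^2)$ and $\chi=e^{-\lambda\psi}$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, (8) gives
$$\frac{(A\chi)_j}{\chi_j}\le3-\lambda+12L^2\lambda^2=3\Big(1-\frac1{144L^2}\Big)\qquad\text{on }\mathcal B(i,r+1).$$
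Choose $1/\tau=1-1/(145L^2)$. Then (5) applies at every node, whereas $x^*=\mathbf 1/(145L^2)$.

*Case 2: upper rules.* Scale $\mathcal F_i$ by $6$ and call the new equilibrium $x'$. By Lemma 5 ii), $x'\ge1/2$ at distance $r+1$ from $i$.

On $\mathcal B(i,r+1)$ put $\phi=6L(r+1)+2-3\psi\ge2$. Let $v=1/\phi$ on this ball and $v=0$ elsewhere. For $j\in\mathcal B(i,r)$, row $j$ is unchanged, and (8) gives $(A\phi)_j/3\le\phi_j-1$. By Jensen's inequality,
$$f\big((Wv)_j\big)\ge f\Big(\frac1{\phi_j-1}\Big)=v_j.$$
Outside $\mathcal B(i,r)$ we have $v\le x'$, so Lemma 3 yields $x'_i\ge v_i$. Every output on the original network is therefore at least $1/(6L(r+1)+2)$. Let $\tau\downarrow1$.

*Case 3: arbitrary rules.* Take instead a cycle with $n=4(r+1)\le M$ nodes, $\delta_i=1$, $\beta_i=\tau/2$ and $1/\tau=1-(n+1)^{-2}$. Deleting one edge leaves spectral radius $\tau\cos(\pi/(n+1))<1$. By Lemma 5 i), weakening this edge lowers the equilibrium from $(n+1)^{-2}\mathbf 1$ to at most $\eta\mathbf 1$.

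Half of the nodes are farther than $r$ from both ends of the edge, so they have the same outputs on the two networks. The two errors sum to at least $\frac12((n+1)^{-2}-\eta)$. Let $\eta\downarrow0$.

In all cases the modifications preserve the edge set, and $\delta_i+\sum_j\beta_ia_{ij}\le8$. ∎

*Remark 2.* Proposition 2 applies to every deterministic local replacement of (1) that has no overshoot on these networks. This includes explicit Runge–Kutta and multistep methods, with one round counted per stage.

A scheme that preserves $x\ge x^*$ and starts at $\mathbf 1$ is an upper rule. For a scheme that preserves $x\le x^*$, use the network of Case 1. For each $i$, choose a modification of $\mathcal F_i$ whose equilibrium is at most $x^*/2$. Start from a uniform positive state below these finitely many equilibria. After $r$ rounds on the original network, the state is still at most $x^*/2$.

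### 3.3 Optimal Rules Without Overshoot

*Proposition 3.* Let $M\ge3$ and $1\le r\le\sqrt M$. On $\mathcal N_M$ there are

i) an $r$-local upper rule with $\|y-x^*\|_2\le(5\log M+2)/r^2$;

ii) an $r$-local lower rule with $\|y-x^*\|_2\le63(\log M/r)^2$.

**Proof.** i) Fix $i$ and let $Z$ be the complement of $\mathcal B(i,r)$. Starting from $U^0=\mathbf 1$, set $U^{k+1}=f(WU^k)$ on the ball and $U^{k+1}=1$ on $Z$. Node $i$ outputs $U^t_i$, where $t=\lfloor r^2/(5\log M)\rfloor\le M$. This is $r$-local, and $U^k\ge c^k\ge x^*$.

Let $s$ and $K$ be as in Proposition 1, and put $\zeta^k=(U^k-c^k)/s\in[0,1]^N$. Since $f$ is concave and $f'(Wx^*)=s^2$,
$$\zeta^0=\mathbf 0,\qquad\zeta^{k+1}\le K\zeta^k+\mathbf 1_Z.$$
If $t\ge1$, Lemma 2 with $\kappa=\omega$ gives
$$U_i^t-c_i^t\le\zeta^t_i\le2t\sqrt M\,e^{-r^2/(2t)}\le2/M\le2/r^2.$$
If $t=0$, the difference is zero. Adding (7) proves i).

ii) Fix $i$, put $S=\mathcal B(i,r)$ and $u=X(W_S)$, and output $y_i=u_i$. Lemma 3, applied to $u$ extended by zero, gives $y_i\le x_i^*$.

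Let $\varepsilon=(3\log M/r)^2\ge1/M$. If $\varepsilon>1/2$, the claimed bound is trivial. Otherwise put $v=X((1-\varepsilon)W)$ and $w=(1-\varepsilon)v$, so that
$$w=(1-\varepsilon)(\mathbf 1-v)Ww.$$
We show that $w_i-u_i\le4\varepsilon$. Let $\mathcal T=\{j\in S:u_j<w_j\}$. We may assume $i\in\mathcal T$. On $\mathcal T$ define
$$z=w-u,\qquad K'=\big(\operatorname{diag}(\mathbf 1-u)W_S\big)_{\mathcal T}.$$
Since $W_S$ is irreducible, (2) gives $\rho(K')\le1$. The matrix $K'$ is self-adjoint for the weights $\kappa_j=\omega_j/(1-u_j)$. These lie in $[\omega_j,\omega_j/\varepsilon]$, because $u_j<w_j\le1-\varepsilon$.

Suppose $j\in\mathcal T$ is at distance less than $r$ from $i$. All its neighbors lie in $S$, and $1-v_j\le1-u_j$. Using $u=(\mathbf 1-u)W_Su$, we get
$$z_j\le(1-\varepsilon)(1-u_j)\sum_{l\in S}W_{jl}(w_l-u_l)\le(1-\varepsilon)(K'z)_j.$$
Thus $z\le(1-\varepsilon)K'z+\mathbf 1_Z$, where now $Z$ is the set of nodes of $\mathcal T$ at distance $r$. Iterate this inequality, apply Lemma 2, and use $\varepsilon k/2+r^2/(2k)\ge r\sqrt\varepsilon$:
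$$z_i\le2\sqrt{M/\varepsilon}\sum_{k\ge1}e^{-\varepsilon k-r^2/(2k)}\le4\sqrt M\,\varepsilon^{-3/2}e^{-r\sqrt\varepsilon}\le\frac4M\le4\varepsilon.$$
Since $w$ does not depend on $i$, we obtain $\mathbf 0\le x^*-y\le x^*-v+5\varepsilon\mathbf 1$. By Lemma 4, the error is at most $7\varepsilon$. ∎

### 3.4 An Optimal Rule When Overshoot Is Allowed

The equilibrium minimizes an energy that is convex in the squared infection levels, but is not smooth in those variables near zero. We therefore add an external infection source and halve it repeatedly. Each halving changes the equilibrium by at most a factor of two, so each stage can be confined to a box on which acceleration applies.

Write $x^\sigma=X(W,\sigma)$, so that $x^0=x^*$. Let $G(t)=-t-\log(1-t)$, a function that also appears in Persoons and Van Mieghem (2026). Note that $G'=g$. For $y\in(0,1)^N$ define
$$J_\sigma(y)=\langle\mathbf 1,G(y)-\sigma y\rangle-\tfrac12\langle y,Wy\rangle,\qquad\Gamma_\sigma(y)=J_\sigma(y)-J_\sigma(x^\sigma).$$

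*Lemma 6.* For every network, $0\le\sigma\le1$ and $y,b\in(0,1)^N$, the following hold.

i) $\|y-x^\sigma\|_3^3\le6\Gamma_\sigma(y)$.

ii) $\sqrt\sigma\sum_i\omega_i(y_i-x_i^\sigma)^2/(1-x_i^\sigma)\le6\Gamma_\sigma(y)$.

iii) $\Gamma_\sigma(y)\le2\Gamma_{\sigma+\eta}(y)+3\eta^{3/2}$ for all $\eta\ge0$.

iv) The vector $\tilde y=b\,x^\sigma/x^{2\sigma}$ satisfies $b/2\le\tilde y\le b$ and $\Gamma_\sigma(\tilde y)\le\Gamma_{2\sigma}(b)$.

**Proof.** Write $x=x^\sigma$ and $y=ux$. Substitute $Wx=g(x)-\sigma\mathbf 1$ into
$$\langle y,Wy\rangle=\langle u^2x,Wx\rangle-\tfrac12\sum_{i,j}\omega_iW_{ij}x_ix_j(u_i-u_j)^2.$$
Writing the single-node terms as integrals of their derivatives in $u_i$ gives, for every $\sigma\ge0$,
$$\Gamma_\sigma(y)=\frac14\sum_{i,j}\omega_iW_{ij}x_ix_j(u_i-u_j)^2+\sum_i\omega_i\int_1^{u_i}(t-1)\Big[\frac{x_i^3\,t}{(1-x_i)(1-tx_i)}+\sigma x_i\Big]dt.\tag{9}$$
All terms are nonnegative. Replacing $1-tx_i$ by $1$ and integrating,
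$$\Gamma_\sigma(y)\ge\sum_i\omega_i(y_i-x_i)^2\Big[\frac{x_i+2y_i}{6(1-x_i)}+\frac\sigma{2x_i}\Big].$$
Statement i) follows from $x_i+2y_i\ge|y_i-x_i|$. Statement ii) follows from $x_i+\sigma(1-x_i)/x_i\ge2\sqrt\sigma-\sigma\ge\sqrt\sigma$.

For iii), put $t=(6\Gamma_\sigma(y))^{1/3}$. Since $x^{\sigma+\eta}$ minimizes $J_{\sigma+\eta}$, statement i) gives
$$\Gamma_\sigma(y)\le\Gamma_{\sigma+\eta}(y)+\eta\langle\mathbf 1,y-x\rangle\le\Gamma_{\sigma+\eta}(y)+\eta t.$$
Now use $\eta t\le t^3/12+\frac43\eta^{3/2}$ and $t^3/12=\Gamma_\sigma(y)/2$.

For iv), Lemma 3 and $f(2p)\le2f(p)$ give $x^\sigma\le x^{2\sigma}\le2x^\sigma$. The two gaps are given by (9) with the same ratio $u=b/x^{2\sigma}$. For fixed $u$, each term of (9) is nondecreasing in $x$ and $\sigma$. ∎

The next lemma describes one stage. It requires no entrywise accuracy of its input, which is why the network size does not enter.

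*Lemma 7.* Let $0<\sigma\le1/2$, let $R\ge1$ be an integer, and suppose each node $i$ holds $b_i\in(0,1)$. In $R\lceil120\sigma^{-1/4}\rceil$ rounds, the nodes can compute $b'\in(0,1)^N$ with
$$\Gamma_\sigma(b')\le3\Gamma_{2\sigma}(b)+3\cdot4^{-R}\sigma^{3/2}.$$

**Proof.** *Step 1: a convex problem.* For $q\in\mathcal Q=[1/4,1]^N$, write $H(q)=J_\sigma(b\sqrt q)=\Phi(q)+\Psi(q)$, where
$$\Phi(q)=-\frac12\sum_{i,j}\omega_iW_{ij}b_ib_j\sqrt{q_iq_j},\qquad\Psi(q)=\sum_i\omega_i\big(G(b_i\sqrt{q_i})-\sigma b_i\sqrt{q_i}\big).$$
The function $\Psi$ is convex, because $G(b_i\sqrt t)$ has the increasing derivative $b_i^2/(2(1-b_i\sqrt t))$. Put $D_i=\omega_ib_i(Wb)_i$ and $\|\xi\|_D^2=\sum_iD_i\xi_i^2$. On $\mathcal Q$ we have $\sqrt{q_iq_j}/q_i^2\le8$, and hence
$$0\le\xi^\top\nabla^2\Phi(q)\xi=\frac18\sum_{i,j}\omega_iW_{ij}b_ib_j\sqrt{q_iq_j}\Big(\frac{\xi_i}{q_i}-\frac{\xi_j}{q_j}\Big)^2\le4\|\xi\|_D^2.\tag{10}$$

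*Step 2: one accelerated run.* Let $\alpha_0=1$, and define $\alpha_{k+1}>0$ by $(1-\alpha_{k+1})/\alpha_{k+1}^2=1/\alpha_k^2$. Then $\alpha_k\le2/(k+2)$. Starting from $z^0=q^0\in\mathcal Q$, iterate
$$\begin{aligned}
p^k&=(1-\alpha_k)q^k+\alpha_kz^k,\\
z^{k+1}&=\arg\min_{z\in\mathcal Q}\big\{\nabla\Phi(p^k)^\top z+\Psi(z)+2\alpha_k\|z-z^k\|_D^2\big\},\\
q^{k+1}&=(1-\alpha_k)q^k+\alpha_kz^{k+1}.
\end{aligned}$$
The minimization splits into scalar problems. After division by $\omega_i$, problem $i$ involves only the data and variables of node $i$ and the values $b_j,p_j^k$ of its neighbors. Each iteration therefore takes one round.

We recall the standard estimate. Let $\Lambda(z)=\Phi(p^k)+\nabla\Phi(p^k)^\top(z-p^k)+\Psi(z)$, a convex minorant of $H$. For any $\tilde q\in\mathcal Q$, (10) and the strong convexity of the minimization give
$$\begin{aligned}
H(q^{k+1})&\le(1-\alpha_k)H(q^k)+\alpha_k\big[\Lambda(z^{k+1})+2\alpha_k\|z^{k+1}-z^k\|_D^2\big]\\
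&\le(1-\alpha_k)H(q^k)+\alpha_kH(\tilde q)+2\alpha_k^2\big[\|\tilde q-z^k\|_D^2-\|\tilde q-z^{k+1}\|_D^2\big].
\end{aligned}$$
Subtract $H(\tilde q)$, divide by $\alpha_k^2$, and sum over $k<m$:
$$H(q^m)\le H(\tilde q)+\frac8{m^2}\|\tilde q-q^0\|_D^2.\tag{11}$$

*Step 3: the initial distance.* Write $x=x^\sigma$ and $y=b\sqrt{q^0}$. Take $\tilde y=ux$ from Lemma 6 iv), and put $\tilde q=(\tilde y/b)^2\in\mathcal Q$. From $b\le2\tilde y$, $u_iu_j\le2u_i^2+\frac14(u_i-u_j)^2$ and $Wx\le g(x)$,
$$D_i\le\frac{8\omega_i\tilde y_i^2}{1-x_i}+\omega_i\sum_jW_{ij}x_ix_j(u_i-u_j)^2.$$
For the first term, use $|\tilde q_i-q_i^0|\le2|\tilde y_i-y_i|/b_i$ and $\tilde y\le b$. For the second, use $|\tilde q_i-q_i^0|\le1$ and (9). With Lemma 6 ii), this gives
$$\|\tilde q-q^0\|_D^2\le32\sum_i\omega_i\frac{(\tilde y_i-y_i)^2}{1-x_i}+4\Gamma_\sigma(\tilde y)\le\frac{400}{\sqrt\sigma}\big(\Gamma_\sigma(y)+\Gamma_\sigma(\tilde y)\big).$$

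*Step 4: restarts.* Take $m=\lceil120\sigma^{-1/4}\rceil$. By (11) and Step 3, one run turns $y$ into $y'=b\sqrt{q^m}$ with
$$\Gamma_\sigma(y')\le\tfrac54\Gamma_\sigma(\tilde y)+\tfrac14\Gamma_\sigma(y).$$
Keep $b$ fixed and perform $R$ consecutive runs, beginning with $y=b$. The result $b'$ satisfies $\Gamma_\sigma(b')\le\frac53\Gamma_\sigma(\tilde y)+4^{-R}\Gamma_\sigma(b)$. Lemma 6 iii) and iv) finish the proof. ∎

*Proposition 4.* There is an absolute constant $C$ such that, for every $r\ge1$, some $r$-local rule satisfies $\|y-x^*\|_3\le C/r^2$ on all of $\mathcal N_\infty$.

**Proof.** Fix $n\ge1$. We first approximate $x=X(W,1)\ge\frac12\mathbf 1$. Set $v^0=\mathbf 1$, $v^{k+1}=f(Wv^k+\mathbf 1)$ and $e^k=v^k-x\ge\mathbf 0$. We have
$$e^0\le x,\qquad e^{k+1}\le(\mathbf 1-x)^2We^k,\qquad(\mathbf 1-x)Wx\le x.$$
Hence $e^k\le2^{-k}x$. Expand $J_1$ at its critical point $x$, drop the term $-\frac12\langle e^{k+1},We^{k+1}\rangle\le0$, and use the convexity of $G$:
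$$\Gamma_1(v^{k+1})\le\langle e^{k+1},g(v^{k+1})-g(x)\rangle=\langle e^{k+1},We^k\rangle\le\|(\mathbf 1-x)We^k\|_2^2\le4^{-k}.$$

Start from $v^{2n+1}$. For $l=1,\dots,n$, apply Lemma 7 with $\sigma=2^{-l}$ and $R=2(n-l)+1$. The final vector $y$ satisfies
$$\Gamma_{2^{-n}}(y)\le\frac{3^n}{16^n}+\frac34\,2^{-3n/2}\sum_{j\ge0}\Big(\frac{3\cdot2^{3/2}}{16}\Big)^j\le3\cdot2^{-3n/2}.$$
Lemma 6 iii) gives $\Gamma_0(y)\le9\cdot2^{-3n/2}$, and Lemma 6 i) gives $\|y-x^*\|_3\le4\cdot2^{-n/2}$.

The number of rounds is at most
$$2n+1+\sum_{l=1}^n(2(n-l)+1)\lceil120\cdot2^{l/4}\rceil\le C_12^{n/4}$$
for an absolute constant $C_1$. Choose the largest $n\ge1$ with $C_12^{n/4}\le r$, and output $\mathbf 0$ if there is none. In both cases the error is at most $4\sqrt2\,C_1^2/r^2$. ∎

### 3.5 The Price of No Overshoot

*Theorem 1.* Under Assumptions 1 and 2, there is $M_0$ such that for $M\ge M_0$ and $1\le r\le\sqrt M$,
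$$E_l(r,M)\asymp\min\Big\{1,\frac{\log^2M}{r^2}\Big\},\qquad E_h(r,M)\asymp\min\Big\{\frac1r,\frac{\log M}{r^2}\Big\},\qquad E(r,M)\asymp\frac1{r^2}.$$
The same orders hold for the error in $\|\cdot\|_2$, and also on the subclass with homogeneous rates and at most three neighbors per node.

**Proof.** In Proposition 2 we have $L\asymp\max\{1,r/\log M\}$. This gives the three lower bounds in $\|\cdot\|_1$ on the subclass. Propositions 1, 3 and 4 give the upper bounds in $\|\cdot\|_2$ on the full class. ∎

*Remark 3.* The upper bounds fail on directed graphs. Take a directed cycle whose nonzero entries of $W$ all equal $\tau>1$. The proof of Lemma 5 i) does not use symmetry, so weakening one edge lowers the equilibrium from $(1-1/\tau)\mathbf 1$ to nearly zero. At most $2r+2$ nodes notice the change. Letting $\tau,N\to\infty$ shows that every $r$-local rule has worst-case error at least $1/2$, which the constant output $1/2$ already achieves.

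## 4. NUMERICAL EXAMPLES

The values in this section come from the formulas above and involve no simulation. Table 1 evaluates (6). With no prior lower bound on the equilibrium, a guaranteed mean error of $0.01$ from above on networks of every size requires exactly $98$ rounds.

Table 1. Optimal worst-case error of upper rules when $x^*\ge\mu\mathbf 1$

| | $r=0$ | $r=3$ | $r=8$ |
|---|---|---|---|
| $\mu=0$ | 0.5 | 0.2 | 0.1 |
| $\mu=0.2$ | 0.356 | 0.097 | 0.024 |
| $\mu=0.5$ | 0.167 | 0.016 | 0.0005 |

The obstruction from below also occurs at moderate rates. Take $\beta_i=0.5$, $\delta_i=0.3$ and $h=1$, the center of the endemic parameter range simulated by Liu et al. (2020). Use a $12$-regular graph of girth at least $2r+6$ with edge weights $1/12$. Condition (3) holds and $x^*=0.4\cdot\mathbf 1$. However,
$$\rho\big(W_{\mathcal B(i,r+1)}\big)\le\frac53\cdot\frac2{\sqrt{12}}<0.97.$$
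By (5), no $r$-local lower rule certifies a positive infection level at any node.

## 5. CONCLUSION

We have determined, up to constant factors and for $r\le\sqrt M$, how far overshoot-free convergence to the SIS endemic equilibrium can be improved on undirected networks. Uniformly in the size, the mean error cannot be made small from below, and its optimal value from above is $1/(r+2)$. Allowing overshoot gives the optimal order $1/r^2$.

These are worst-case results for errors averaged over nodes, in exact arithmetic, and the constant in Proposition 4 is large. A practical version of the accelerated rule, and the optimal error at the worst node, remain open.
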